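\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{prob}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\obs}{\mathit{Obs}}
\newcommand{\unt}{\mathit{Unt}}
\newcommand{\Log}{\mathit{log}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\Gall}{\Gamma_{\mathrm{all}}}

\title{Most Permissive Timed Observers with Bounded Resources:
A Proof without Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Cassez: given a timed automaton,
a detection delay, and the clocks and constants available to an
observer, the most permissive dynamic observer for fault diagnosis (on
finite runs) can be computed in doubly exponential time. The proof
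uses the region theorem of Alur and Dill and one subset construction.
No game has to be built or solved.
\end{abstract}

\section{Introduction}

In fault diagnosis, one knows a model of a system, sees some of the
events it produces, and must tell whether a hidden fault has occurred.
A \emph{dynamic observer} may change the set of events it watches each
time it sees one. For discrete-event systems (DES), Cassez and
Tripakis~\cite{CT08} showed that one finite automaton, the \emph{most
permissive observer}, describes all the observers that allow faults to
be detected within a given delay.
\smallskip

\noindent{\itshape\bfseries Dynamic Observers for Timed Automata.}
The corresponding result for timed automata (TA) is the main theorem
of Cassez~\cite[Theorem~6]{C10}: if the delay is given, along with the
clocks and constants the observer may use, the most permissive
observer can be computed in 2EXPTIME. The argument in~\cite{C10}, the
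only earlier one we know, adapts an algorithm of Bouyer, Chevalier and
D'Souza~\cite{BCD05}. It projects and determinizes a region graph,
turns the result into a safety game, and solves the game. For the
correspondence between winning strategies and observers, it refers to
the proof in~\cite{BCD05}.
\smallskip

\noindent{\itshape\bfseries Our Contribution and Related Work.}
We prove the theorem from two short lemmas (section~\ref{sec-proof}).
Call a sequence of decisions \emph{doomed} if it can leave a fault
undetected even when all later decisions switch every sensor on. The
doomed sequences form a regular language, and an observer is correct
exactly when it avoids them. The most permissive observer is then
obtained by complementation. Games, strategies and the results
of~\cite{BCD05} are not needed.

The proof also closes a gap. In the problem posed in~\cite{C10}, the
diagnoser knows the exact dates of the observed events. In the game
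used there, it knows only which guards of the observer they satisfied,
so the game can reject a correct observer. Section~\ref{sec-variant},
which the main proof does not use, gives an example and proves the
2EXPTIME bound for this second kind of diagnoser as well.

Our ingredients have precedents. Running a faulty and a fault-free
copy of the system together is the twin-plant method
of~\cite{JHCK01,YL02}. It was applied to TA by Tripakis~\cite{T02} and
to dynamic observers of DES in~\cite{CT08}. Guards and resets serve as
letters in~\cite{BDMP03,BCD05}, and our logs are a variant of the
universal automaton of~\cite{BCD05,C10}. Judging a decision by what
full observation could still achieve is the idea behind the extended
specifications used for DES by Dallal and Lafortune~\cite{DL14}; see
also~\cite{WLLG09}, and~\cite{YL15} for more general most permissive
observers of DES. Our contribution is to combine these ideas into a
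direct proof of the timed theorem.

\section{Preliminaries}

\subsection{Timed Words}
A \emph{timed word} over a finite alphabet $\Sigma$ is a finite
sequence $w=d_0\,a_1\,d_1\cdots a_k\,d_k$ of letters $a_i\in\Sigma$
and delays $d_i\in\mathbb{R}_{\geq0}$. Its untiming is
$\unt(w)=a_1\cdots a_k$. When a letter is \emph{erased}, the two
delays around it are added.

\subsection{Timed Automata}
A TA $B$ over $\Sigma$ has finitely many locations, clocks and edges.
One location is initial and some are final. An edge carries a label in
$\Sigma\cup\{\tau\}$, a guard, and a set of clocks to reset. A guard
is a conjunction of constraints $x\bowtie c$, with $x$ a clock, $c$ a
constant and ${\bowtie}\in\{<,\leq,=,\geq,>\}$. Each location has an
invariant, which is a conjunction of upper bounds on clocks.

A \emph{run} starts in the initial location with all clocks at $0$. It
alternates delays, during which the invariant must hold, and edges,
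whose guards must hold when they are taken. Runs are finite, and begin
and end with a possibly null delay. The \emph{trace} of a run is its
sequence of delays and labels, with $\tau$ erased. $\lang(B)$ is the
set of traces of the runs that end in a final location.

\subsection{Region Graph of a TA}
The only result on TA that we import is the following. NFA stands for
nondeterministic finite automaton.

\begin{theorem}[\cite{AD94}]\label{thm-ad}
Let $B$ be a TA with $p$ locations and $c$ clocks, whose constants are
multiples of $1/m$ of absolute value at most $K$. Then
$\unt(\lang(B))$ is accepted by an NFA with at most
$r=p\cdot c!\cdot2^c\cdot(2mK+2)^c$ states, computable in time
polynomial in $r$ and the size of $B$.
\end{theorem}

As usual, the constants are first multiplied by $m$, invariants are
unions of regions, and $\tau$ is treated as a letter and then
eliminated from the NFA.

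\subsection{Product of TA}
Let $B_1,B_2$ be TA over the same alphabet, with their clocks renamed
apart. The product $B_1\times B_2$ synchronizes them on letters and
lets each take its $\tau$-edges alone. Both invariants must hold, and
both locations must be final for acceptance. A run of the product
projects to two runs with the same trace. Conversely, two such runs
can be merged by ordering their $\tau$-edges by date between
consecutive letters. Hence
$\lang(B_1\times B_2)=\lang(B_1)\cap\lang(B_2)$.

\section{Fault Diagnosis with Dynamic Observers}

\subsection{The Model}
The system is a TA $A$ over $\Sigma$ with clock set $X$ and integer
constants. It has an extra label $f$, the \emph{fault}, which is
erased from traces like $\tau$. Let $\Delta\in\mathbb{N}$. A run is
\emph{non-faulty} if it contains no $f$, and \emph{$\Delta$-faulty} if
at least $\Delta$ time units elapse after its first $f$. Diagnosers
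are functions of finite timed words, so we consider finite runs only.

Both kinds of traces are accepted by TA of linear size, which we build
in the standard way~\cite{T02}.
\begin{itemize}
\item $A_1$ accepts the $\Delta$-faulty traces. It consists of three
  copies of $A$, starts in the first, and has a new clock $t$. The
  $f$-edges of the first copy are redirected to the second and reset
  $t$. Each location of the second copy has a $\tau$-edge, guarded by
  $t\geq\Delta$, to the same location in the third. The third copy is
  final, and $f$ is renamed $\tau$ throughout.\footnote{The wording
  in~\cite[Section~III-A]{C10} can also be read as asking for more
  than $\Delta$ time units, counted from the edge before $f$. For that
  reading, use the guard $t>\Delta$ and reset $t$ on the other edges
  of the first copy instead. Nothing else changes.}
\item $A_2$ accepts the non-faulty traces. It is $A$ without its
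  $f$-edges, with all locations final.
\end{itemize}

\subsection{Dynamic Observers}
A \emph{resource} $\mu=(Z,\max,\frac1m)$ allows guards that compare
the clocks of the finite set $Z$ with multiples of $1/m$ of absolute
value at most $\max$. A \emph{cell} is a maximal set of valuations of
$Z$ that satisfy the same such guards. The set $G$ of cells has
$(2m\max+2)^{|Z|}$ elements. Each cell is defined by a guard, and each
guard is a union of cells. So the transitions of a deterministic
complete TA of resource $\mu$ can be indexed by cells, and the
observers of~\cite{C10} take the following form.

\begin{definition}[Observer]
An \emph{observer} of resource $\mu$ is a tuple
$\obs=(Q,q_0,\delta,O)$. Here $Q$ is a finite or infinite set of
locations, $q_0\in Q$ is initial, $O(q)\subseteq\Sigma$ is the set of
events watched in $q$, and
$\delta:Q\times\Sigma\times G\to Q\times2^Z$ gives the next location
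and the clocks to reset. If $a\notin O(q)$, then
$\delta(q,a,g)=(q,\varnothing)$.
\end{definition}

A \emph{state} of $\obs$ is a location together with a valuation of
$Z$. The \emph{observation} $\sem{\obs}(w)$ is obtained by running
$\obs$ on $w$ and erasing each event that is not watched when it
occurs.

$A$ is \emph{$(\obs,\Delta)$-diagnosable} if some function from timed
words to $\{0,1\}$, the \emph{diagnoser}, maps the observations of
$\Delta$-faulty traces to $1$ and those of non-faulty traces to
$0$~\cite[Definition~7]{C10}. We then call $\obs$ \emph{valid}. As the
function is arbitrary, $\obs$ is valid iff
\[
\sem{\obs}(w_1)\neq\sem{\obs}(w_2)
\]
for all $w_1\in\lang(A_1)$ and $w_2\in\lang(A_2)$.

\subsection{The Synthesis Problem}
Let $\Gamma=\Sigma\times G\times2^Z\times2^\Sigma$. The letter
$(a,g,R,S)$ means: on seeing $a$ in cell $g$, reset $R$ and watch $S$.
A \emph{history} is a word
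\[
h=S_0\,(a_1,g_1,R_1,S_1)\cdots(a_k,g_k,R_k,S_k)\in2^\Sigma\,\Gamma^*
\]
with $a_i\in S_{i-1}$ for all $i$. It is a history \emph{of $\obs$} if
there are locations $q_1,\dots,q_k$ with
$\delta(q_{i-1},a_i,g_i)=(q_i,R_i)$ for $1\leq i\leq k$ and
$O(q_i)=S_i$ for $0\leq i\leq k$. The set $H(\obs)$ of these histories
is closed under prefixes, by which we always mean nonempty prefixes.

\begin{definition}[Most Permissive Observer]\label{def-mpo}
A \emph{most permissive observer} is a deterministic finite automaton
$M$ accepting a prefix-closed set $H(M)$ of histories, such that:
\begin{itemize}
\item[(a)] an observer $\obs$ of resource $\mu$ is valid iff
  $H(\obs)\subseteq H(M)$;
\item[(b)] each $h\in H(M)$ is a history of some valid finite observer
  of resource $\mu$.
\end{itemize}
\end{definition}

Condition (a) is that of~\cite{CT08}, with resets added to the
decisions: the valid observers are those that always choose among the
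options offered by $M$. Condition (b) adds that none of these options
leads to a dead end. In particular, $H(M)$ is empty iff no observer is
valid. We can now state Problem~7 of~\cite{C10}.

\begin{prob}[Most Permissive Observer]\label{prob-mpo}\mbox{}\\
\textsc{Inputs:} A system $A$, a delay $\Delta$ and a resource $\mu$,
with constants written in binary.\\
\textsc{Problem:} Compute the set of valid observers of resource
$\mu$, in the form of a most permissive observer.
\end{prob}

\section{Problem~\ref{prob-mpo} is in 2EXPTIME}\label{sec-proof}

\begin{theorem}\label{thm-main}
Problem~\ref{prob-mpo} can be solved in time $2^{2^{n^{O(1)}}}$, where
$n$ is the size of the input.
\end{theorem}

Below, ``exponential'' means $2^{n^{O(1)}}$.

\subsection{Logs}
A \emph{log} of a timed word $w$ is any timed word that the following
nondeterministic procedure can output. At time $0$, start the clocks
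$Z$, choose a set $S\subseteq\Sigma$ and output it. Then read $w$,
keeping its delays. On an event $a$:
\begin{itemize}
\item if $a\notin S$, erase it;
\item if $a\in S$, choose $R\subseteq Z$ and $S'\subseteq\Sigma$,
  output $(a,g,R,S')$ where $g$ is the current cell, reset $R$, and
  replace $S$ by $S'$.
\end{itemize}
The untiming of a log is a history. It belongs to $H(\obs)$ exactly
when each successive choice is the one $\obs$ makes. Thus:
\begin{itemize}
\item[(L1)] $w$ has exactly one log whose untiming is in $H(\obs)$. We
  denote it by $\Log_\obs(w)$.
\end{itemize}
Keeping only the events and delays of this log gives $\sem{\obs}(w)$.
Conversely, erased events have no effect on $\obs$, so the observation
determines both the log and the state reached. Thus:
\begin{itemize}
\item[(L2)] $\Log_\obs(w_1)=\Log_\obs(w_2)$ iff
  $\sem{\obs}(w_1)=\sem{\obs}(w_2)$, and in that case $w_1$ and $w_2$
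  lead $\obs$ to the same state.
\end{itemize}

Let $C$ be the set of histories $\unt(\lambda)$, where $\lambda$ is a
log both of a word of $\lang(A_1)$ and of a word of $\lang(A_2)$.

\begin{lemma}\label{lem-reg}
An NFA for $C$ can be computed in exponential time.
\end{lemma}

\begin{proof}
Let $\widehat A_i$ be the TA that runs the procedure alongside $A_i$.
It has the clocks of $A_i$ and $Z$, and a location $(\ell,S)$ for each
location $\ell$ of $A_i$ and each $S\subseteq\Sigma$. This location
has the invariant of $\ell$, and is final iff $\ell$ is. An edge from
$\ell$ to $\ell'$ with label $a$, guard $\varphi$ and reset set $Y$
gives:
\begin{itemize}
\item if $a\notin S$ (this includes $a=\tau$), a $\tau$-edge from
  $(\ell,S)$ to $(\ell',S)$ with guard $\varphi$ and reset set $Y$;
\item if $a\in S$, for all $g,R,S'$, an edge from $(\ell,S)$ to
  $(\ell',S')$ with label $(a,g,R,S')$, guard $\varphi\wedge g$ and
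  reset set $Y\cup R$.
\end{itemize}
A new initial location has, for each $S$, an edge labelled $S$ to
$(\ell_0,S)$, where $\ell_0$ is initial in $A_i$. Its guard is $y=0$,
for a new clock $y$.

These edges transcribe the procedure, so $\lang(\widehat A_i)$ is the
set of logs of the words of $\lang(A_i)$, and
\[
C=\unt\bigl(\lang(\widehat A_1)\cap\lang(\widehat A_2)\bigr)
 =\unt\bigl(\lang(\widehat A_1\times\widehat A_2)\bigr).
\]
The product has exponentially many locations and edges, but only
$2|X|+2|Z|+3$ clocks. Its constants come from $A$, $\Delta$ and $\mu$.
Theorem~\ref{thm-ad} therefore gives the NFA in exponential time.
\end{proof}

\subsection{Doomed Histories}
Let $\Gall=\{(a,g,\varnothing,\Sigma)\mid a\in\Sigma,\ g\in G\}$.
These letters switch every sensor on. A history $h$ is \emph{doomed}
if $hu\in C$ for some $u\in\Gall^*$.

\begin{lemma}\label{lem-doomed}
An observer is valid iff none of its histories is doomed.
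\end{lemma}

\begin{proof}
If $\obs$ is not valid, some $w_1\in\lang(A_1)$ and $w_2\in\lang(A_2)$
have the same observation. By (L2), $\Log_\obs(w_1)=\Log_\obs(w_2)$.
The untiming of this log is in $H(\obs)\cap C$, and it is doomed: take
$u$ empty.

Conversely, let $h\in H(\obs)$ and $hu\in C$ with $u\in\Gall^*$. Take
$w_1\in\lang(A_1)$ and $w_2\in\lang(A_2)$ with a common log $\lambda$
such that $\unt(\lambda)=hu$. Write $w_i=p_is_i$, where $s_i$ begins
with the event that produces the first letter of $u$, and is empty if
$u$ is empty.

The part of $\lambda$ before this cut is a log of both $p_1$ and
$p_2$, and its untiming is $h$. By (L1) and (L2), $p_1$ and $p_2$ have
the same observation and lead $\obs$ to the same state.

No event of $s_i$ is erased in $\lambda$: the first is output by the
choice of the cut, and afterwards $S=\Sigma$. So $s_i$ can be read off
the rest of $\lambda$, and $s_1=s_2$. As $\obs$ reads the same suffix
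from the same state, $\sem{\obs}(w_1)=\sem{\obs}(w_2)$, and $\obs$ is
not valid.
\end{proof}

\subsection{The Most Permissive Observer}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
The algorithm has two steps.
\begin{enumerate}
\item In the NFA of Lemma~\ref{lem-reg}, make final every state from
  which a word of $\Gall^*$ leads to a final state. The NFA now
  accepts the doomed histories.
\item Apply the subset construction, keeping the empty subset. Record
  the last chosen set $S$ in each state, so that only histories are
  read. Delete the states whose subset contains a final state, and let
  all remaining states accept, except the initial one.
\end{enumerate}
This takes doubly exponential time. The resulting automaton $M$
accepts the histories that have no doomed prefix. Since $H(\obs)$ is
prefix-closed, condition (a) is Lemma~\ref{lem-doomed}.

For (b), let $h\in H(M)$. Consider the observer that makes the
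decisions of $h$ as long as the pairs $(a,g)$ it sees are those of
$h$. At the first pair that departs from $h$ or goes beyond it, and
ever after, it resets nothing and watches $\Sigma$. It needs one
location for each prefix of $h$, and one more. Each of its histories
has the form $pu$, with $p$ a prefix of $h$ and $u\in\Gall^*$. If $pu$
were doomed, $p$ would be doomed too, contrary to $h\in H(M)$. By
Lemma~\ref{lem-doomed}, this observer is valid.
\end{proof}

\begin{remark}
By Lemma~\ref{lem-doomed}, the NFA of step~1 already specifies the set
of valid observers, and its size is only exponential. One can also
follow $M$ on line without building it, by storing the current subset.
This takes exponential time per observed event.
\end{remark}

\begin{remark}
Our guards are the clock constraints of~\cite{C10}. If constraints
$x-x'\bowtie c$ are allowed too, let cells and regions also record
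which of them hold. The number of each remains exponential, and the
proof is otherwise the same.
\end{remark}

\section{Diagnosers That See Only the History}\label{sec-variant}

The game of~\cite[Sections~V-D and~V-E]{C10} is lost as soon as a
$\Delta$-faulty run and a non-faulty run yield the same sequence of
events, guards and resets. Their dates need not agree. Accordingly,
call $\obs$ \emph{history-valid} if
\[
\unt(\Log_\obs(w_1))\neq\unt(\Log_\obs(w_2))
\]
for all $w_1\in\lang(A_1)$ and $w_2\in\lang(A_2)$. This is the
appropriate condition when the observer must raise the alarm itself,
using only its own clocks, as the diagnosers of~\cite{BCD05} do. It is
strictly stronger than validity.

\begin{example}
Let $\Sigma=\{a\}$, $\Delta=2$ and $Z=\varnothing$. The system starts
in $\ell_0$, has one clock $x$ that is never reset, and has the edges
\[
\ell_0\xrightarrow{f,\;x=0}\ell_1\xrightarrow{a,\;x=1}\ell_2,\qquad
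\ell_0\xrightarrow{a,\;x=2}\ell_2\xrightarrow{a}\ell_2.
\]
The only invariant is $x\leq1$ in $\ell_1$. In a $2$-faulty run the
first $a$ occurs at time $1$. In a non-faulty run it occurs at time
$2$ or not at all. So the observer that always watches $a$ is valid.
However, the $2$-faulty trace $1\,a\,2\,a\,0$ and the non-faulty trace
$2\,a\,1\,a\,0$ give it the same history. It is not history-valid, and
the game rejects it.
\end{example}

To treat this variant, we exchange untiming and intersection. Resets
now affect what the diagnoser learns, so we remove dead ends by the
usual iteration for safety games.

\begin{theorem}\label{thm-variant}
Theorem~\ref{thm-main} also holds with ``history-valid'' in place of
``valid'' in Definition~\ref{def-mpo} and Problem~\ref{prob-mpo}.
\end{theorem}

\begin{proof}
By (L1), $\obs$ is history-valid iff $H(\obs)$ is disjoint from
\[
C'=\unt(\lang(\widehat A_1))\cap\unt(\lang(\widehat A_2)).
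\]
Theorem~\ref{thm-ad} and a product of NFA give an NFA for $C'$ in
exponential time. Step~2 above turns it into an automaton that
satisfies (a).

Now repeatedly delete any non-initial state from which, for some $a$
in its set $S$ and some cell $g$, no letter $(a,g,\cdot,\cdot)$ leads
to a remaining state. This takes time polynomial in the size of the
automaton and its alphabet. An observer has an answer to every such
pair $(a,g)$. By induction on the deletions, the histories of a
history-valid observer therefore never reach a deleted state, and (a)
is preserved.

For (b), follow $h$ as long as possible. From then on, use one fixed
remaining transition for each state and each pair $(a,g)$ with
$a\in S$. This defines a finite observer, which is history-valid
by~(a).
\end{proof}

\section{Conclusion}

Table~\ref{tab-summary} compares the two constructions. For a given
delay and resource, both run in doubly exponential time. When the
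diagnoser knows the dates, as in Problem~\ref{prob-mpo}, watching
every event is always a best continuation, whatever clocks are reset.
This is why one reachability computation before determinization can
replace the game.

\begin{table}[h]
\centering
\caption{Summary of the Constructions}\label{tab-summary}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}\hline
Diagnoser sees & Forbidden histories & Dead ends\\\hline\hline
dates & $\unt(\lang(\widehat A_1)\cap\lang(\widehat A_2))$
  & NFA reachability\\\hline
history only & $\unt(\lang(\widehat A_1))\cap\unt(\lang(\widehat A_2))$
  & iterated deletion\\\hline
\end{tabular}
\end{table}

\end{document}
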